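\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,mathrsfs}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dkl}{\mathrm{d}_{\mathrm{KL}}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Girsanov weights and the nearest-neighbour bound]{Square-integrable Girsanov weights miss the nearest-neighbour bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

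\begin{abstract}
Let $\QQ$ have a square-integrable density with respect to the Wiener measure of $\R^d$-valued paths. We approximate $\QQ$ by weighting $n$ independent Brownian paths, and measure the error in the Wasserstein distance $\W_p$ of the uniform norm, for fixed $p\ge1$. The best weights are the masses of the Vorono\"i cells. Their error is asymptotic to $\sqrt{\kappa_d/\log n}$, where $\kappa_d$ is the Dereich--Lifshits constant. Coste asked whether uniform weights reach this constant when $\QQ$ is the Wiener measure.

We prove that they do not. More generally, the Girsanov weights lose a factor at least $1+c$, where $c>0$ is a (very small) absolute constant. Moreover, transporting the Girsanov weights onto the Vorono\"i weights costs $(1+o(1))\sqrt{\kappa_d/\log n}$. The reason is that optimal weights condense: there is an exponent $\theta_d\in(0,1)$ such that all asymptotically optimal weights put almost all their mass on $n^{\theta_d+o(1)}$ paths, each of weight $n^{-\theta_d+o(1)}$. These paths have an abnormally low realized variance. Finally, $\theta_d\to\frac43(\sqrt3-1)$ as $d\to\infty$.
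\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and statement of the results}

\subsection{Weighting Brownian samples}

Let $\CC$ be the space of continuous paths $[0,1]\to\R^d$ started at $0$, with the norm $\|f\|=\sup_t|f(t)|$. Let $W,W_1,W_2,\dots$ be independent paths with the Wiener law $\WW$. Throughout, the target is a probability measure
\begin{equation}\label{eq:target}
\QQ=Z\,\WW,\qquad \E[Z(W)^2]<\infty .
\end{equation}
By Girsanov's theorem, this covers the solution of $dX_t=h(t,X_t)dt+dW_t$, $X_0=0$, when $h$ is bounded. Importance sampling approximates $\QQ$ by
$$\widehat\mu_n=\frac{\sum_{i\le n}Z(W_i)\delta_{W_i}}{\sum_{i\le n}Z(W_i)} .$$
For $Z=1$ this is the empirical measure $\mu_n$. For bounded Lipschitz drifts, Coste \cite{Coste} proved that the limit points of $\sqrt{\log n}\,\W_p(\widehat\mu_n,\QQ)$ lie in $[\sqrt{2\lambda_d},4\sqrt{2\lambda_d}]$, where $\lambda_d$ is the principal Dirichlet eigenvalue of $-\frac12\Delta$ in the unit ball.

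Other weights can be put on the same paths. Let $\eta_n$ give to $W_i$ the $\QQ$-mass of its Vorono\"i cell among $W_1,\dots,W_n$, ties going to the smallest index. Then $\W_p^p(\eta_n,\QQ)=\int\min_{i\le n}\|x-W_i\|^p\,\QQ(dx)$, and no measure carried by the sample does better. This nearest-neighbour cost is governed by a theorem of Dereich and Lifshits \cite[Theorems 4.2 and 6.1, Corollary 4.4]{DL}: there is $\kappa=\kappa_d\in[2\lambda_d,8\lambda_d]$ such that
\begin{equation}\label{eq:DL}
-\eps^2\log\WW(B(W,\eps))\longrightarrow\kappa\quad\text{almost surely and in $L^1$, as $\eps\to0$.}
\end{equation}

Section 1.5 of \cite{Coste} raises two questions, for $\QQ=\WW$ and $p=d=1$. Does $\sqrt{\log n}\,\W_1(\mu_n,\WW)$ tend to $\sqrt\kappa$? Is the cost $\W_1(\mu_n,\eta_n)$ of changing the weights $o(1/\sqrt{\log n})$? The simulations reported there are compatible with a positive answer to the first question, and cast doubt on the second.

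\medskip
\noindent\textbf{Contribution.} We answer both questions in the negative, for all $p$, $d$ and all targets \eqref{eq:target}. So the upper bound of \cite{Coste} cannot be lowered to $\sqrt\kappa$. We then show that any weights which do reach $\sqrt\kappa$ are degenerate, and we find the exact exponent of this degeneracy.

\subsection{Notations}

The numbers $p\in[1,\infty)$ and $d\ge1$ are fixed unless stated otherwise. We write $\W_p$ for the Wasserstein distance on $(\CC,\|\cdot\|)$, $B(x,\eps)$ for closed balls, $\dkl$ for relative entropy and $\|f\|_{\rm CM}=\|f'\|_{L^2}$ for the Cameron--Martin norm. We set
$$r_n=\sqrt{\frac{\kappa}{\log n}},\qquad V_k(f)=\sum_{l=1}^k\Big|f\Big(\frac lk\Big)-f\Big(\frac{l-1}k\Big)\Big|^2,\qquad k_n=\Big\lfloor\frac{d\lceil\log n\rceil}{20\kappa}\Big\rfloor .$$
The realized variance $V_{k_n}$ tends to $d$ in probability under $\WW$, hence under $\QQ$. The constant $c>0$ in the theorems is absolute: it does not depend on $d$, $p$ or $\QQ$.

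\subsection{The cost of the Girsanov weights}

\begin{theorem}\label{thm:gap}
Under \eqref{eq:target}, almost surely $\W_p(\eta_n,\QQ)\sim r_n$, whereas
$$\liminf_{n\to\infty}\sqrt{\log n}\;\W_p(\widehat\mu_n,\QQ)\ge(1+c)\sqrt{\kappa}.$$
\end{theorem}

The first assertion is a routine variant of \cite[Theorem 5.1]{DL}; the new part is the gap. Next, changing the weights is as expensive as the nearest-neighbour transport itself.

\begin{theorem}\label{thm:rebalance}
Under \eqref{eq:target}, almost surely $\sqrt{\log n}\;\W_p(\widehat\mu_n,\eta_n)\to\sqrt\kappa$.
\end{theorem}

\subsection{Optimal weights}

For each $n$, let $w=(w_1,\dots,w_n)$ be a probability vector, which may depend on the sample in any way. We call this sequence \emph{asymptotically optimal} if
$$\W_1\Big(\sum_{i\le n}w_i\delta_{W_i},\QQ\Big)\le(1+o(1))\,r_n .$$
The same bound for any $\W_p$ implies this one. The Vorono\"i weights are an example.

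\begin{theorem}\label{thm:condense}
There is $\theta=\theta_d\in[\frac18,1-c]$, depending only on $d$, with the following property. Under \eqref{eq:target}, almost surely, every asymptotically optimal sequence of weights satisfies
\begin{align}
&\sum_{i\le n}w_i\,\1\{n^{-\theta-\delta}\le w_i\le n^{-\theta+\delta}\}\longrightarrow1\quad\text{for all }\delta>0,\label{eq:equi}\\
&\sum_{i\le n}w_i\,\1\{V_{k_n}(W_i)\le(1-c)d\}\longrightarrow1.\label{eq:lowvar}
\end{align}
\end{theorem}

In particular, a fresh path falls in a Vorono\"i cell of mass $n^{-\theta+o(1)}$ with probability tending to one. By \eqref{eq:equi}, optimal weights have effective sample size $(\sum w_i^2)^{-1}\le n^{\theta+o(1)}$, while that of the Girsanov weights is of order $n$. By \eqref{eq:lowvar}, they also get the volatility wrong at the time scale $1/\log n$.

The exponent is defined by the entropy formula \eqref{eq:theta}. Its high-dimensional limit is explicit.

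\begin{theorem}\label{thm:highd}
As $d\to\infty$, one has $\theta_d\to\frac43(\sqrt3-1)=0.976\ldots$
\end{theorem}

\section{Discussion}

\subsection{Limitations}
The proof gives $c=e^{-5200}$. This settles the strict inequality uniformly in $d$, but says nothing about the true size of the gap. We do not address the convergence of $\sqrt{\log n}\,\W_p(\widehat\mu_n,\QQ)$, and we do not know the value of $\theta_1$.

For $n\le512$, the simulations of \cite{Coste} give about $0.5$ for the quantity in Theorem \ref{thm:rebalance}, and about $1.64$ for $\sqrt\kappa$. Theorem \ref{thm:highd} offers a heuristic explanation. If $\theta_1$ is near $0.976$, then $n^{1-\theta_1}$ is near $1.16$ at $n=512$, so the condensation has hardly begun.

\subsection{Related work}
The order $(\log n)^{-1/2}$ is proved by Boissard and Le Gouic \cite{BLG} for the Wiener measure and by He and Yuan \cite{HY} for It\^o processes. The best lower bound we know in the literature for the Brownian constant is $\sqrt\kappa$, from \cite{DL}. That paper also contains the idea of applying Gaussian concentration to $\log\WW(B(W,\eps))$. Randomly centred balls for Hilbert norms were treated by Dereich \cite{Der}, and the number $9/32$ in Section \ref{sec:highd} is the Hilbertian counterpart of $\kappa_d/d^2$. The optimality of Vorono\"i weights is classical; see \cite{CR,RT}. Our covering and cell-counting steps follow the pattern of \cite{Coste}.

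In $\R^d$, Devroye, Gy\"orfi, Lugosi and Walk \cite{DGLW} show that cell masses are of order $1/n$, with a limiting law which concentrates as $d$ grows. Theorem \ref{thm:condense} shows the opposite behaviour on Wiener space. In data analysis, points which are the nearest neighbour of many others are called \emph{hubs} \cite{RNI}, and we borrow the word.

The closest idea comes from lossy compression. The favourite type theorem of Zamir and Rose \cite{ZR}, extended by Kontoyiannis and Zamir \cite{KZ}, identifies the atypical statistics of the codeword selected in a random codebook. The entropy of its index drops by a corresponding relative entropy. Formula \eqref{eq:theta} is the analogue for paths. Those results concern additive distortions, for which the selected law solves a single-letter optimization problem. For the uniform norm we have no such description. Our main step is to show without one that this law is exponentially far from $\WW$.

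\subsection{AI disclosure}
This note was written by an AI model. The proofs have not been checked by a proof assistant.

\section{The law of a random neighbour}\label{sec:neighbour}

Let $\CC_T$ be the path space over $[0,T]$, with Wiener measure still denoted by $\WW$. A \emph{body} is a closed, bounded, convex, symmetric set $K\subset\CC_T$ with nonempty interior. Draw $X$ from $\WW$, and then draw $Y$ from $\rho_X$, where $\rho_x=\WW(\,\cdot\mid x+K)$. Let $\nu$ be the law of $Y$, and set
$$\ell(x)=-\log\WW(x+K),\qquad g(y)=\int_{y+K}e^{\ell(x)}\,\WW(dx),\qquad \Lambda=\E\,\ell(X),\qquad H=\dkl(\nu\mid\WW).$$
Then $g=d\nu/d\WW$, and $\Lambda<\infty$ by \eqref{eq:DL}, since $K$ contains a ball. We add the subscript $K$ when needed. The following lemma collects what we need about $\nu$. Its last part says that $Y$ has too little variance in the directions where $K$ is thin.

\begin{lemma}\label{lem:main}
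Let $K$ be a body.
\begin{enumerate}[label=\textup{(\alph*)}]
\item One has $|\sqrt{2\ell(x+f)}-\sqrt{2\ell(x)}|\le\|f\|_{\rm CM}$, and $\WW\big(|\sqrt{2\ell}-\sqrt{2\Lambda}|>1+t\big)\le2e^{-t^2/2}$ for $t>0$.
\item One has $H\le\Lambda$, and $\nu\big(|\log g-H|>\delta(\Lambda+1)\big)\le2e^{-\delta^2\Lambda/320}$ for $0<\delta\le1$.
\item If $K'\supset K$ is a body, then $|H_K-H_{K'}|\le4\sqrt{\Lambda_K(\Lambda_K-\Lambda_{K'})}$.
\item Let $P:\CC_T\to\R^q$ be a continuous linear map such that $PX$ is standard Gaussian. Suppose that $|Pz|^2\le q/4$ on $K$, and that $\Lambda\le Aq/8$ for some $A>0$. Then, with $b=e^{-A-1}/32$,
$$\nu\big(|Py|>(1-b)\sqrt q\big)\le e^{-b^2q/10}.$$
\end{enumerate}
\end{lemma}

We first prove this for the standard Gaussian measure $\gamma$ on $\R^N$ in place of $\WW$, and pass to the limit in Section \ref{sec:limit}. In $\R^N$ the set $K$ is compact, so $\ell$ and $g$ are smooth and positive, and $P$ can be seen as an orthogonal projection of rank $q$. The functional inequalities we use are recalled in Appendix \ref{app:ineq}.

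\subsection{Concentration}

Let $m(x)$ and $\Sigma(x)$ be the mean and covariance of $\rho_x$. Substituting $y=x+z$ with $z\in K$ and differentiating in $x$ gives, for smooth $f$,
\begin{equation}\label{eq:deriv}
\nabla\ell=m,\qquad\nabla_x\,\rho_x(f)=\rho_x(\nabla f)-\Cov_{\rho_x}(f(Y),Y),\qquad\nabla m=\mathrm{Id}-\Sigma .
\end{equation}
The Poincar\'e inequality for $\rho_x$ gives $0<\Sigma\le\mathrm{Id}$. Talagrand's inequality gives
\begin{equation}\label{eq:mean}
|m(x)|^2\le2\,\dkl(\rho_x\mid\gamma)=2\ell(x).
\end{equation}
Hence $\sqrt{2\ell}$ is $1$-Lipschitz. Its variance is at most $1$, so its mean is within $1$ of $\sqrt{2\Lambda}$, and Gaussian concentration proves (a). The variable $\xi=\sqrt{2\ell(X)}-\E\sqrt{2\ell(X)}$ is $1$-subgaussian and $\ell(X)\le2\Lambda+\xi^2$, so also
\begin{equation}\label{eq:expmom}
\E\,e^{\ell(X)/4}\le\sqrt2\,e^{\Lambda/2}.
\end{equation}

Next we prove the log-Sobolev inequality
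\begin{equation}\label{eq:LSI}
\Ent_\nu(f^2)\le10\int|\nabla f|^2d\nu
\end{equation}
by the usual two-scale argument (compare \cite{OR}). It suffices to take $f$ smooth, Lipschitz, and bounded between two positive constants. Put $F(x)=\rho_x(f^2)$ and $D(x)=\rho_x(|\nabla f|^2)$. By Cauchy--Schwarz, $|\rho_x(\nabla f^2)|\le2\sqrt{FD}$. The vector $\Cov_{\rho_x}(f^2,Y)/F$ is the difference between the means of $f^2\rho_x/F$ and $\rho_x$. By the Talagrand and log-Sobolev inequalities for $\rho_x$, its length is at most $2\sqrt{D/F}$. Thus \eqref{eq:deriv} gives $|\nabla\sqrt F|^2\le4D$, and
$$\Ent_\nu(f^2)=\E\,\Ent_{\rho_X}(f^2)+\Ent_\gamma(F)\le2\,\E D(X)+8\,\E D(X),$$
which is \eqref{eq:LSI}.

\subsection{The variance deficit}

We prove (d). Since $K$ is symmetric, $m$ is odd and $\E\,m(X)=0$. The Gaussian Poincar\'e inequality and \eqref{eq:deriv} give $\E|Pm(X)|^2\le\E\tr[P(\mathrm{Id}-\Sigma)^2]$. Therefore
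\begin{equation}\label{eq:deficit}
\E|PY|^2=\E\tr[P\Sigma]+\E|Pm(X)|^2\le q-\E\tr[P\Sigma(\mathrm{Id}-\Sigma)].
\end{equation}
It remains to find many eigenvalues of $\Sigma$ away from both $0$ and $1$.

Fix $x$. Let $(e_i)$ be an orthonormal eigenbasis of $\Sigma(x)$, with eigenvalues $s_i\in(0,1]$. Put $u_i=|Pe_i|^2$, so that $u_i\le1$ and $\sum u_i=q$. Since $\rho_x$ is carried by $x+K$,
$$\sum_iu_is_i=\tr[P\Sigma(x)]\le\int|P(y-x)|^2\rho_x(dy)\le q/4 .$$
So the indices with $s_i>1/2$ have total weight $\sum u_i\le q/2$. On the other hand, Gaussian laws maximize entropy for a given covariance, so
$$\ell(x)=\dkl(\rho_x\mid\gamma)\ge\frac12\sum_i(s_i-1-\log s_i).$$
All terms are nonnegative, and hence at most $2\ell(x)/A$ indices have $s_i\le e^{-A-1}$. The remaining indices have total weight at least $q/2-2\ell(x)/A$, and satisfy $s_i(1-s_i)\ge e^{-A-1}/2$. Averaging over $x$,
$$\E\tr[P\Sigma(\mathrm{Id}-\Sigma)]\ge\frac{e^{-A-1}}2\Big(\frac q2-\frac{2\Lambda}A\Big)\ge4bq .$$
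By \eqref{eq:deficit}, $\E|PY|\le(1-2b)\sqrt q$. Now (d) follows from \eqref{eq:LSI} and Herbst's bound \eqref{eq:BG}.

\subsection{The density of $\nu$}

The law of $X$ given $Y=y$ is $\sigma_y=\1_{y+K}e^\ell\gamma/g(y)$, and
\begin{equation}\label{eq:post}
0\le\dkl(\sigma_y\mid\gamma)=\sigma_y(\ell)-\log g(y).
\end{equation}
Integrating against $\nu$ gives $H\le\Lambda$. Differentiating the definition of $g$ gives $\nabla\log g(y)=\int(m(x)-x)\,\sigma_y(dx)$. We bound the first term by \eqref{eq:mean}, and the mean of $\sigma_y$ by Talagrand's inequality and \eqref{eq:post}. This yields
\begin{equation}\label{eq:grad}
|\nabla\log g(y)|^2\le8\,\sigma_y(\ell)-4\log g(y).
\end{equation}
By Cauchy--Schwarz, Jensen and \eqref{eq:expmom},
$$\int e^{|\nabla\log g|^2/64}d\nu\le\big(\E\,e^{\ell(X)/4}\big)^{1/2}\Big(\int g^{7/8}d\gamma\Big)^{1/2}\le e^{(\Lambda+1)/4}.$$
For $320t^2\le1$, the Bobkov--G\"otze inequality \eqref{eq:BG}, \eqref{eq:LSI} and Jensen then give
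$$\int e^{t(\log g-H)}d\nu\le\int e^{5t^2|\nabla\log g|^2}d\nu\le e^{80t^2(\Lambda+1)} .$$
Markov's inequality with $t=\pm\delta/160$ proves (b).

By \eqref{eq:grad}, the Fisher information satisfies $I(\nu)\le8\Lambda$. Let $(\rho'_x)$ be another family of measures satisfying Talagrand's inequality, and let $\nu'=\int\rho'_x\,\gamma(dx)$. Coupling $\rho_x$ with $\rho'_x$ for each $x$ and applying the HWI inequality \eqref{eq:HWI} in both directions, we get
\begin{equation}\label{eq:stab}
\big|H-\dkl(\nu'\mid\gamma)\big|^2\le2\,\E\,\dkl(\rho_X\mid\rho'_X)\cdot\max\{8\Lambda,I(\nu')\}.
\end{equation}
If $\rho'$ comes from a body $K'\supset K$, then $\E\,\dkl(\rho_X\mid\rho'_X)=\Lambda_K-\Lambda_{K'}$ and $I(\nu')\le8\Lambda_{K'}\le8\Lambda_K$. This proves (c).

\subsection{Passage to Wiener space}\label{sec:limit}

By Hahn--Banach and separability, a body $K\subset\CC_T$ is a countable intersection of closed half-spaces. Choose continuous linear functionals $\xi_1,\xi_2,\dots$, orthonormal in $L^2(\WW)$, whose span contains the functionals defining these half-spaces. For (c) include also those of $K'$, and for (d) start with the coordinates of $P$. Put $\Xi_N=(\xi_1,\dots,\xi_N)$. Then $\overline{\Xi_NK}$ is a body in $\R^N$, and the cylinders $\Xi_N^{-1}(\overline{\Xi_NK})$ decrease to $K$.

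Let $\ell_N,g_N,\Lambda_N,H_N$ be associated with these cylinders. Then $\ell_N\uparrow\ell$ pointwise and $\Lambda_N\uparrow\Lambda$. In particular, the hypotheses of (c) and (d) pass to $\R^N$ for large $N$. The joint densities of $(X,Y)$ with respect to $\WW\otimes\WW$ converge pointwise, so $g_N\to g$ in $L^1(\WW)$ by Scheff\'e's lemma. By \eqref{eq:post} and \eqref{eq:expmom}, $\int g_N^{5/4}d\WW\le\sqrt2e^{\Lambda/2}$, so $H_N\to H$. All four statements now pass to the limit, using Fatou's lemma along a subsequence for the tail bounds. This proves Lemma \ref{lem:main}.

\subsection{Small balls}

Write $\nu_\eps$ for the law $\nu$ associated with $K=B(0,\eps)\subset\CC$. By \eqref{eq:DL}, $\Lambda\sim\kappa/\eps^2$. From now on, $b=e^{-2561}/32$ and $c_0=b^2/3200$.

\begin{lemma}\label{lem:hubs}
Let $\eps$ be small enough and $d/32\le k\eps^2\le d/16$. The set $G=\{V_k\le(1-b)^2d\}$ satisfies
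$$\WW(G)\le e^{-c_0\kappa/\eps^2},\qquad\nu_\eps(G^c)\le e^{-c_0\kappa/\eps^2}.$$
\end{lemma}

\begin{proof}
Let $Pf$ list the $k$ increments of $f$ multiplied by $\sqrt k$. Then $q=kd$ and $|Pf|^2=kV_k(f)$. On $B(0,\eps)$ we have $|Pz|^2\le4k^2\eps^2\le q/4$. Comparing the unit ball with an inscribed cube gives $\lambda_d\le\pi^2d^2/8$, so $\kappa\le\pi^2d^2$. Hence both $\kappa/\eps^2$ and $\Lambda$ are at most $10d^2/\eps^2\le320q$. Lemma \ref{lem:main}(d) with $A=2560$ gives the second bound. The Chernoff bound for a $\chi^2_q$ variable gives $\WW(G)\le e^{-b^2q}$, which implies the first.
\end{proof}

\begin{lemma}\label{lem:theta}
The following limit exists and lies in $[0,1-c_0]$:
\begin{equation}\label{eq:theta}
\theta_d=1-\lim_{\eps\to0}\frac{\eps^2}{\kappa}\,\dkl(\nu_\eps\mid\WW).
\end{equation}
\end{lemma}

\begin{proof}
By scaling we may consider the unit ball $K_T$ of $\CC_T$, with $T=\eps^{-2}$, and its quantities $\Lambda_T\sim\kappa T$ and $H_T$. Let $\ell'_\tau,\Lambda'_\tau,H'_\tau$ be associated with the body
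$$K'_\tau=\{z\in\CC_\tau:\ \|a+z\|\le1\text{ for some }a\in\R^d\}\supset K_\tau .$$
We identify a path with the sequence of its increment paths over consecutive intervals.

We first check that $\Lambda'_\tau/\tau\to\kappa$. Clearly $\Lambda'_\tau\le\Lambda_\tau$. Let $\mathcal N$ be a finite $\alpha$-net of the unit ball of $\R^d$. The sets $E_a=\{z:\|a+z\|\le1+\alpha\}$, $a\in\mathcal N$, cover $K'_\tau$. So for $x=(x_1,x_2)\in\CC_1\times\CC_\tau$, some $a\in\mathcal N$ has $\WW(x_2+E_a)\ge e^{-\ell'_\tau(x_2)}/|\mathcal N|$. With $f_a(t)=ta$ we have $B(f_a,\alpha)\times E_a\subset(1+2\alpha)K_{1+\tau}$, and therefore
$$\ell_{(1+2\alpha)K_{1+\tau}}(x)\le\ell'_\tau(x_2)+\log|\mathcal N|-\sum_{a\in\mathcal N}\log\WW(B(x_1+f_a,\alpha)).$$
The last sum is integrable by Lemma \ref{lem:main}(a), and does not involve $\tau$. Thus $\liminf\Lambda'_\tau/\tau\ge\kappa/(1+2\alpha)^2$ for all $\alpha>0$, as required.

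Now write $T=J\tau+u$ with $J$ an integer and $0<u\le\tau$. Then $K_T\subset(K'_\tau)^J\times K'_u$. Both $\Lambda$ and $H$ are additive over products, and $0\le H'_u\le\Lambda'_u\le\Lambda_\tau$. Lemma \ref{lem:main}(c) gives
$$\limsup_{T\to\infty}\Big|\frac{H_T}T-\frac{H'_\tau}\tau\Big|\le4\sqrt{\kappa\,(\kappa-\Lambda'_\tau/\tau)} .$$
The right side tends to $0$ as $\tau\to\infty$, so $H_T/T$ converges. The limit is at most $\kappa$ because $H\le\Lambda$. It is at least $c_0\kappa$ by Lemma \ref{lem:hubs} and \eqref{eq:event}.
\end{proof}

\section{Proof of the main theorems in fixed dimension}

\subsection{Preliminaries}

Call a sequence \emph{negligible} if it is $O(n^{-a})$ for some deterministic $a>0$. Throughout this section $j=\lceil\log n\rceil$. If nonnegative random variables depend on $n$ only through $j$ and have negligible expectations, then they are almost surely negligible, by Markov's inequality and Borel--Cantelli. By Cauchy--Schwarz and the law of large numbers, there is almost surely a finite $C$ such that, for large $n$ and all measurable $E$,
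\begin{equation}\label{eq:CS}
\QQ(E)\le C\sqrt{\WW(E)},\qquad\widehat\mu_n(E)\le C\sqrt{\mu_n(E)} .
\end{equation}

Fix $0<s\le c_0/4$. Only countably many values of $s$ will be needed. Set
$$\eps_j=\sqrt{(1+s)\kappa/j},\qquad\eps_j^-=\sqrt{(1-s)\kappa/j},$$
and let $\ell_j,g_j,\nu_j,\Lambda_j,H_j$ be associated with $B(0,\eps_j)$. Since $\Lambda_j\sim j/(1+s)$, Lemma \ref{lem:main}(a) shows that the complement of
$$\mathcal T_j=\{x:(1-2s)j\le\ell_j(x)\le(1-s/2)j\}$$
has negligible Wiener measure. The definition of $g_j$ gives, for every $y$,
\begin{equation}\label{eq:ball}
\WW(B(y,\eps_j)\cap\mathcal T_j)\le e^{-(1-2s)j}g_j(y).
\end{equation}

\begin{lemma}\label{lem:cover}
Let $A_j$ be deterministic sets with $\nu_j(A_j)\le e^{-3sj}$ for large $j$. Almost surely, the following sets have negligible measure under $\WW$ and $\QQ$:
$$\textup{(i)}\ \ \CC\setminus\bigcup_{i\le n}B(W_i,\eps_j),\qquad\textup{(ii)}\ \bigcup_{i\le n}B(W_i,\eps^-_j),\qquad\textup{(iii)}\bigcup_{i\le n,\ W_i\in A_j}B(W_i,\eps_j).$$
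\end{lemma}

\begin{proof}
By \eqref{eq:CS} it suffices to treat $\WW$. By monotonicity we may replace $n$ by $\lceil e^{j-1}\rceil$ in (i) and by $\lfloor e^j\rfloor$ in (ii) and (iii), and then bound expectations. For (i), Fubini's theorem gives the bound $\WW(\mathcal T_j^c)+\exp(-e^{sj/2-1})$. For (ii), Lemma \ref{lem:main}(a) gives $\WW(B(x,\eps_j^-))\le e^{-(1+s/2)j}$ outside a set of $x$ of negligible measure, and we conclude by a union bound. For (iii), \eqref{eq:ball} gives the bound $\WW(\mathcal T_j^c)+e^{2sj}\nu_j(A_j)$.
\end{proof}

Let $G_j=\{V_{k_n}\le(1-b)^2d\}$, which depends on $n$ only through $j$. We call $W_i$, $i\le n$, a \emph{hub} if it belongs to $G_j$. Since $k_n\eps_j^2\to(1+s)d/20$, Lemma \ref{lem:hubs} applies. It has two consequences.
\begin{itemize}
\item The numbers $\WW(G_j)$, $\QQ(G_j)$, $\mu_n(G_j)$ and $\widehat\mu_n(G_j)$ are almost surely negligible. Here we use \eqref{eq:CS} and $\mu_n(G_j)\le e^{1-j}\sum_{i\le e^j}\1_{G_j}(W_i)$.
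\item Lemma \ref{lem:cover}(iii) applies to $A_j=G_j^c$, because $c_0/(1+s)\ge3s$.
\end{itemize}
So hubs are rare, and yet the balls of radius $\eps_j$ around all the other paths cover almost nothing.

\subsection{Proof of Theorem \ref{thm:gap}}

Let $U_n$ be the set in Lemma \ref{lem:cover}(i). Parts (i) and (ii) of that lemma give
$$(1-o(1))(\eps^-_j)^p\le\W_p^p(\eta_n,\QQ)\le\eps_j^p+\Big(\QQ(U_n)\int\|x-W_1\|^{2p}\,\QQ(dx)\Big)^{1/2}=(1+o(1))\eps_j^p .$$
Letting $s\downarrow0$ proves $\W_p(\eta_n,\QQ)\sim r_n$.

Now take $s=c_0/4$, and let $(F,F')$ be any coupling of $\widehat\mu_n$ and $\QQ$. If $\|F-F'\|\le\eps_j$, then either $F$ is a hub, or $F'$ lies within $\eps_j$ of a sample path which is not a hub. Both events have negligible probability, whatever the coupling. Hence $\W_p(\widehat\mu_n,\QQ)\ge(1-o(1))\eps_j$, and $\eps_j/r_n\to\sqrt{1+c_0/4}\ge1+c_0/10$. Any $c\le c_0/10$ will do.

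\subsection{Proof of Theorem \ref{thm:rebalance}}

Let $\mathcal H_n$ be the set of indices of the hubs. For some deterministic $a\in(0,1)$, almost surely $|\mathcal H_n|\le n^{1-a}$ for large $n$. For $i\in\mathcal H_n$, let $D_i$ be the set of $x\in B(W_i,\eps_j)\setminus G_j$ whose nearest hub is $W_i$, ties going to the smallest index. Let
$$D^-=\bigcup_{i\in\mathcal H_n}B(W_i,\eps_j^-)\setminus G_j ,$$
and let $\mathcal D_n$ consist of $D^-$ and all unions of the disjoint sets $D_i$. We claim that almost surely
\begin{equation}\label{eq:cells}
\max_{D\in\mathcal D_n}|\widehat\mu_n(D)-\QQ(D)|\quad\text{is negligible.}
\end{equation}

Condition on $\mathcal H_n$ and on the hubs, and suppose that $|\mathcal H_n|\le n^{1-a}$. This fixes $\mathcal D_n$, and the other paths are independent with law $\WW(\,\cdot\mid G_j^c)$. Put $\bar Z=\min(Z,n^{a/8})$. For each $D\in\mathcal D_n$, Hoeffding's inequality shows that
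$$\Big|\frac1n\sum_{i\le n}(\bar Z\1_D)(W_i)-\frac{1-\mu_n(G_j)}{1-\WW(G_j)}\int_D\bar Z\,d\WW\Big|\le n^{-a/8},$$
except with conditional probability $2\exp(-2n^{1-a/2})$. There are at most $2^{n^{1-a}}+1$ sets, so Borel--Cantelli applies to all of them at once. Since $0\le Z-\bar Z\le n^{-a/8}Z^2$, replacing $\bar Z$ by $Z$ changes both terms by a negligible amount. Finally, $n^{-1}\sum_{i\le n}Z(W_i)-1$ is negligible by the law of the iterated logarithm. This proves \eqref{eq:cells}.

\subsubsection{Lower bound}
By Lemma \ref{lem:cover}(i) and (iii), outside a set of negligible $\QQ$-measure, the sample path nearest to $x$ is a hub at distance at most $\eps_j$. So $\eta_n$ gives mass $1-o(1)$ to the hubs. By \eqref{eq:cells} and Lemma \ref{lem:cover}(ii), $\widehat\mu_n(D^-\cup G_j)\to0$. Thus almost all the mass of $\widehat\mu_n$ is farther than $\eps_j^-$ from every hub, and $\W_p(\widehat\mu_n,\eta_n)\ge(1-o(1))\eps^-_j$.

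\subsubsection{Upper bound}
The same fact about nearest paths, together with the bound on $\QQ(G_j)$, shows that
$$1-\sum_{i\in\mathcal H_n}\min\{\QQ(D_i),\eta_n(\{W_i\})\}$$
is negligible. By \eqref{eq:cells}, this stays true with $\widehat\mu_n(D_i)$ in place of $\QQ(D_i)$. For each $i\in\mathcal H_n$, move the mass $\min\{\widehat\mu_n(D_i),\eta_n(\{W_i\})\}$ from $D_i$ to $W_i$. It travels at most $\eps_j$. The remaining mass is negligible and travels at most $2\max_{i\le n}\|W_i\|$, which is almost surely $O(\sqrt{\log n})$. Hence $\W_p(\widehat\mu_n,\eta_n)\le(1+o(1))\eps_j$. Letting $s\downarrow0$ in the two bounds proves the theorem.

\subsection{Proof of Theorem \ref{thm:condense}}

The almost sure events used below do not depend on the weights. Fix asymptotically optimal weights, and optimal couplings $(F,F')$ of $\sum w_i\delta_{W_i}$ and $\QQ$ for $\W_1$. By Lemma \ref{lem:cover}(ii), with $s$ arbitrarily small, the negative part of $\|F-F'\|/r_n-1$ tends to $0$ in mean. The mean of this variable is at most $o(1)$, so $\|F-F'\|/r_n\to1$ in probability. Consequently, for each $s$, uniformly in $J\subset\{1,\dots,n\}$,
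\begin{equation}\label{eq:hall}
\sum_{i\in J}w_i\le\QQ\Big(\bigcup_{i\in J}B(W_i,\eps_j)\Big)+o(1).
\end{equation}
Taking for $J$ the complement of $\mathcal H_n$ proves \eqref{eq:lowvar}, since $(1-b)^2\le1-c$.

Let $\theta$ be given by \eqref{eq:theta}. Fix a rational $\delta\in(0,1)$, take $s=\min(c_0/4,10^{-4}\delta^2)$, and set
$$A_j=\{y:|\log g_j(y)-(1-\theta)j|>\delta j\},\qquad J_n=\{i\le n:W_i\notin A_j\}.$$
We have $H_j=(1-\theta)j/(1+s)+o(j)$. So for large $j$, Lemma \ref{lem:main}(b) with $\delta/2$ gives $\nu_j(A_j)\le2e^{-\delta^2\Lambda_j/1280}\le e^{-3sj}$. By Lemma \ref{lem:cover}(iii) and \eqref{eq:hall}, $\sum_{i\notin J_n}w_i\to0$.

\subsubsection{Small weights}
Since $\int g_j\,d\WW=1$, we have $\WW(A_j^c)\le e^{-(1-\theta-\delta)j}$. By Markov's inequality and Borel--Cantelli, almost surely $|J_n|\le e^{(\theta+2\delta)j}$ for large $n$. So the weights $w_i<n^{-\theta-3\delta}$ with $i\in J_n$ have total mass $o(1)$.

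\subsubsection{Large weights}
At most $n^{\theta-3\delta}$ indices $i\in J_n$ have $w_i>n^{-\theta+3\delta}$. By \eqref{eq:ball}, their balls of radius $\eps_j$ cover a Wiener measure at most
$$\WW(\mathcal T_j^c)+n^{\theta-3\delta}e^{(-\theta+\delta+2s)j}=o(1).$$
By \eqref{eq:CS} and \eqref{eq:hall}, their total weight is $o(1)$. As $\delta$ is arbitrary, \eqref{eq:equi} follows.

\subsubsection{Bounds on $\theta$}
Lemma \ref{lem:theta} gives $\theta\le1-c$. By Lemma \ref{lem:cover}, the balls $B(W_i,\eps_j)$, $i\in J_n$, cover a Wiener measure $1-o(1)$. By Anderson's inequality, each has measure at most $\WW(B(0,\eps_j))=e^{-\lambda_d/\eps_j^2+O(1)}$. Hence $\theta+2\delta\ge\lambda_d/((1+s)\kappa)$. Letting $\delta\downarrow0$ gives $\theta\ge\lambda_d/\kappa\ge1/8$.

\section{Proof of the limit in high dimension}\label{sec:highd}

To prove Theorem \ref{thm:highd}, we use \eqref{eq:stab} to compare the constraint $\|y-x\|\le\eps$ with a quadratic penalty. Let $\omega_l=\pi(l-\frac12)$. The Karhunen--Lo\`eve coordinates
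$$z_l=\sqrt2\,\omega_l\int_0^1z(t)\sin(\omega_lt)\,dt\in\R^d$$
are independent standard Gaussian vectors under $\WW$, and $\int_0^1|z|^2=\sum_l|z_l|^2/\omega_l^2$. We may use them in Section \ref{sec:limit} for $K=B(0,\eps)$. Indeed, a path belonging to all the cylinders is a weak $L^2$ limit of elements of $K$, so it lies in $K$.

Work with the first $N$ vectors $z_l$, and put
$$\beta=\frac{3d}{4\eps^2},\qquad U(z)=\frac{\beta^2}2\sum_{l\le N}\frac{|z_l|^2}{\omega_l^2},\qquad a_l=\frac{\beta^2}{\beta^2+\omega_l^2},\qquad v_l=1-a_l+a_l^2 .$$
Define $\rho'_x(dy)=e^{\ell'(x)-U(y-x)}\gamma(dy)$, where $\ell'(x)$ makes this a probability measure. A Gaussian integration gives $\ell'(x)=\frac12\sum_l(a_l|x_l|^2-d\log(1-a_l))$. Under $\rho'_x$, the $y_l$ are independent with laws $\mathscr N(a_lx_l,(1-a_l)\mathrm{Id})$. So under $\nu'$ they are independent with laws $\mathscr N(0,v_l\mathrm{Id})$. Since $U\le\beta^2\eps^2/2$ on $K$ and $v_l\in[\frac34,1]$,
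\begin{gather*}
0\le\E\,\dkl(\rho_X\mid\rho'_X)\le\Lambda+\frac{\beta^2\eps^2}2-\frac d2\sum_{l\le N}\big(a_l-\log(1-a_l)\big),\\
\dkl(\nu'\mid\gamma)=\frac d2\sum_{l\le N}(v_l-1-\log v_l),\qquad I(\nu')=d\sum_{l\le N}\frac{(1-v_l)^2}{v_l}\le\frac d3\sum_{l\le N}(1-v_l).
\end{gather*}

Let $N\to\infty$ and then $\eps\to0$. The sums are Riemann sums of mesh $\pi/\beta$ for the functions $a(u)=1/(1+u^2)$ and $v(u)=(u^4+u^2+1)/(1+u^2)^2$. On $(0,\infty)$,
$$\int a=\frac\pi2,\qquad\int(1-v)=\frac\pi4,\qquad-\int\log(1-a)=\pi,\qquad-\int\log v=\pi(2-\sqrt3).$$
The last two identities follow from $\int_0^\infty\log(1+\zeta^2/u^2)\,du=\pi\zeta$, with $\zeta=1$ and $\zeta=e^{\pm i\pi/6}$. After multiplication by $\eps^2$, the three right-hand sides above therefore tend to
$$\kappa_d-\frac{9d^2}{32},\qquad\frac{3d^2}8\Big(\frac74-\sqrt3\Big),\qquad\frac{d^2}{16}.$$
In particular $\kappa_d\ge9d^2/32$, so $d^2/16\le8\kappa_d$. Now \eqref{eq:stab} and \eqref{eq:theta} give, for every $d$,
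$$\Big|(1-\theta_d)\kappa_d-\frac{3d^2}8\Big(\frac74-\sqrt3\Big)\Big|\le4\sqrt{\kappa_d\Big(\kappa_d-\frac{9d^2}{32}\Big)} .$$
By Lemma \ref{lem:kappa}, $\kappa_d/d^2\to9/32$. Hence $1-\theta_d\to\frac43(\frac74-\sqrt3)$, which is Theorem \ref{thm:highd}.

\begin{thebibliography}{99}
\bibitem{BG} S. G. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163:1--28, 1999.
\bibitem{BLG} E. Boissard and T. Le Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 50:539--563, 2014.
\bibitem{CR} G. D. Canas and L. Rosasco. Learning probability measures with respect to optimal transport metrics. arXiv:1209.1077, 2012.
\bibitem{Coste} S. Coste. The Wasserstein cost of the Girsanov theorem. arXiv:2611.16043, 2026.
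\bibitem{Der} S. Dereich. Small ball probabilities around random centers of Gaussian measures and applications to quantization. \emph{J. Theoret. Probab.} 16:427--449, 2003.
\bibitem{DL} S. Dereich and M. A. Lifshits. Probabilities of randomly centered small balls and quantization in Banach spaces. \emph{Ann. Probab.} 33:1397--1421, 2005.
\bibitem{DGLW} L. Devroye, L. Gy\"orfi, G. Lugosi and H. Walk. On the measure of Voronoi cells. \emph{J. Appl. Probab.} 54:394--408, 2017.
\bibitem{HY} X. He and F. Yuan. Sharp functional quantization and empirical Wasserstein rates for It\^o processes. arXiv:2608.07879, 2026.
\bibitem{KZ} I. Kontoyiannis and R. Zamir. Mismatched codebooks and the role of entropy coding in lossy data compression. \emph{IEEE Trans. Inform. Theory} 52:1922--1938, 2006.
\bibitem{Led} M. Ledoux. \emph{The concentration of measure phenomenon}. American Mathematical Society, 2001.
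\bibitem{Leh} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49:885--899, 2013.
\bibitem{OR} F. Otto and M. G. Reznikoff. A new criterion for the logarithmic Sobolev inequality and two applications. \emph{J. Funct. Anal.} 243:121--157, 2007.
\bibitem{RNI} M. Radovanovi\'c, A. Nanopoulos and M. Ivanovi\'c. Hubs in space: popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.} 11:2487--2531, 2010.
\bibitem{RT} J. Reygner and A. Touboul. Reweighting samples under covariate shift using a Wasserstein distance criterion. arXiv:2010.09267, 2020.
\bibitem{Vil} C. Villani. \emph{Topics in optimal transportation}. American Mathematical Society, 2003.
\bibitem{ZR} R. Zamir and K. Rose. Natural type selection in adaptive lossy compression. \emph{IEEE Trans. Inform. Theory} 47:99--111, 2001.
\end{thebibliography}

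\appendix

\section{Functional inequalities}\label{app:ineq}

Let $\mathrm d_2$ be the quadratic Wasserstein distance on Euclidean $\R^N$, and let $\Ent_\rho(F)=\rho(F\log F)-\rho(F)\log\rho(F)$. Suppose that the probability measure $\rho$ has a log-concave density with respect to $\gamma$, for instance a multiple of the indicator of a convex set. Then it satisfies the Poincar\'e, log-Sobolev and Talagrand inequalities (see \cite{Led} and \cite[Chapter 9]{Vil}):
$$\mathrm{Var}_\rho(f)\le\rho(|\nabla f|^2),\qquad\Ent_\rho(f^2)\le2\rho(|\nabla f|^2),\qquad\mathrm d_2(\sigma,\rho)^2\le2\,\dkl(\sigma\mid\rho).$$
The distance between the means of $\sigma$ and $\rho$ is at most $\mathrm d_2(\sigma,\rho)$.

Suppose that $\Ent_\nu(f^2)\le2C\nu(|\nabla f|^2)$ for all smooth $f$. Then for $1$-Lipschitz $\varphi$, $t>0$ and smooth integrable $f$,
\begin{equation}\label{eq:BG}
\nu\big(\varphi>\nu(\varphi)+t\big)\le e^{-t^2/(2C)},\qquad\int e^{f-\nu(f)}d\nu\le\int e^{C|\nabla f|^2}d\nu .
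\end{equation}
The first bound is Herbst's \cite{Led}, and the second is due to Bobkov and G\"otze \cite[Section 2]{BG}.

Let $I(\nu)=\int|\nabla\log(d\nu/d\gamma)|^2d\nu$. For measures with smooth positive densities and finite second moments, the HWI inequality of Otto and Villani \cite[Chapter 9]{Vil} implies
\begin{equation}\label{eq:HWI}
\dkl(\nu\mid\gamma)\le\dkl(\nu'\mid\gamma)+\mathrm d_2(\nu,\nu')\sqrt{I(\nu)} .
\end{equation}
Finally, on any space, data processing gives for every event $E$
\begin{equation}\label{eq:event}
\sigma(E)\log\frac1{\rho(E)}\le\dkl(\sigma\mid\rho)+\log2 .
\end{equation}

\section{An estimate on $\kappa_d$}

\begin{lemma}\label{lem:kappa}
One has $\limsup_{d\to\infty}\kappa_d/d^2\le9/32$.
\end{lemma}

\begin{proof}
Fix $\alpha>0$ and $\tau>2$, and consider the body
$$K=\{z\in\CC_\tau:\ \|z\|\le(1+\alpha)\sqrt d,\ |z(\tau)|\le\alpha\sqrt d\}.$$

\emph{One block.} Let $\beta(t)=3/4$ on $[1,\tau-1]$, and $\beta(t)=M\ge1$ elsewhere on $[0,\tau]$. Put $e(u,t)=\exp(-|\int_u^t\beta|)$. For independent Brownian motions $X,B$ in $\R^d$, set
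$$O_t=\int_0^te(u,t)\,dB_u,\quad F_t=\int_0^te(u,t)\,dX_u,\quad F^*_t=\int_t^\tau e(u,t)\,dX_u,\quad R=O-\frac{F-F^*}2 .$$
The process $Y=X+R-R_0$ starts at $0$ and satisfies
$$dY_t=dB_t-\beta(t)\Big(O_t-\frac{F_t+F_t^*}2\Big)dt .$$
At a fixed time, $O_t,F_t,F_t^*$ are independent, and their coordinates have variance at most $2/3$. So the coordinates of $R_t$ and of the bracket have variance at most $1$.

The relative entropy of a Brownian motion with adapted drift, with respect to $\WW$, is at most half the expected energy of the drift \cite{Leh}. Applying this conditionally on $X$ gives
$$\E\,\dkl(\mathrm{Law}(Y\mid X)\mid\WW)\le\frac d2\int_0^\tau\beta^2\le d\Big(\frac{9\tau}{32}+M^2\Big).$$
At times $0$ and $\tau$, the coordinates of $O,F,F^*$ have variance at most $1/(2M)+e^{-2M}$. Choose $M$, depending only on $\alpha$, so that the coordinates of $R_0$ and $R_\tau$ have variance less than $\alpha^2/4$. The $d$ coordinates of $R$ are i.i.d. Applying the law of large numbers in $C[0,\tau]$ to their squares, we get $\mathbb P(Y-X\in K)\to1$ as $d\to\infty$. By \eqref{eq:event}, conditionally on $X$,
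$$\E\big[\ell_K(X)\1_{Y-X\in K}\big]\le d\Big(\frac{9\tau}{32}+M^2\Big)+\log2 .$$
Lemma \ref{lem:main}(a) with $t=d^{1/4}$ now yields $\limsup_d\Lambda_K/d\le9\tau/32+M^2$.

\emph{Concatenation.} Fix a centre $x$, with increment paths $x_1,x_2,\dots$ over blocks of length $\tau$. Suppose that $W-x$ equals $a$ at the start of block $i$, with $|a|\le\alpha\sqrt d$, and put $f_a(t)=ta/\tau$. If the increment path of $W-x$ on this block lies in $K-f_a$, then $|W-x|\le(1+2\alpha)\sqrt d$ on the block, and $|W-x|\le\alpha\sqrt d$ at its end. By Lemma \ref{lem:main}(a), this has conditional probability at least
$$\exp\Big(-\tfrac12\big(\sqrt{2\ell_K(x_i)}+\alpha\sqrt{d/\tau}\big)^2\Big).$$
Multiply over the blocks, take logarithms and average over $x\sim\WW$. As the number of blocks grows, \eqref{eq:DL} and scaling give
$$\frac{\kappa_d\,\tau}{(1+2\alpha)^2d}\le\frac12\big(\sqrt{2\Lambda_K}+\alpha\sqrt{d/\tau}\big)^2 .$$
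Divide by $d\tau$, and let $d\to\infty$, then $\tau\to\infty$, then $\alpha\to0$.
\end{proof}

\end{document}
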